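# ACCELERATION BY WEIGHTS IN THE QUADRATIC SUBPROBLEM FOR CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

The minimax algorithm of Jian, Quan and Zhang gives each function a weight in its quadratic subproblem. We study how much speed such weights can buy when each function $f_j$ is $\mu_j$-strongly convex with an $L_j$-Lipschitz gradient, these constants are known, and all functions enter the subproblem. Put $Q=\max_jL_j/\min_j\mu_j$ and $\kappa=\max_j(L_j/\mu_j)$. With suitable constant parameters, the published algorithm converges linearly with factor $1-1/\max\{\kappa,\sqrt Q\}$, although it has no momentum. For its monotone line search with a fixed Armijo constant, no constant weights improve on the order $\sqrt Q$, and equal weights give only the order $Q$. We then let the weights follow the multipliers and add an extrapolation. The resulting monotone algorithm solves one quadratic program per iteration and converges with factor $(1+\kappa^{-1/2})^{-1/2}$. This is of optimal order among methods that move in the span of the gradients. Neither linear independence nor prior information on the multipliers is needed.

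## 1. INTRODUCTION

We consider the problem

$$(P)\qquad \min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{j\in I}f_j(x),\quad I=\{1,\dots,m\},$$

with smooth functions $f_j$ and gradients $g_j$. The multipliers at a solution $x^*$ form the set

$$\Lambda=\Big\{\lambda\ge0:\ \sum_j\lambda_j=1,\ \sum_j\lambda_jg_j(x^*)=0,\ \lambda_j\big(f_j(x^*)-F(x^*)\big)=0\ \ (j\in I)\Big\}.$$

In a degenerate problem this set may have many elements.

Jian, Quan and Zhang [7] compute a direction $d^k$ from the quadratic program

$$\min_{z,d}\ \gamma_0z+\tfrac12d^TH_kd\quad\text{subject to}\quad f_j(x^k)+g_j(x^k)^Td-F(x^k)\le\gamma_jz,\ \ j\in I, \tag{1.1}$$

where $H_k$ is positive definite and $\gamma_0,\dots,\gamma_m>0$. They allow the constraints to be restricted to an $\varepsilon$-active set. We always keep all of them, which is Case B of [7, Remark 3.2]. The next iterate is $x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

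$$F(x^k+td^k)\le\max_{0\le l\le r}F(x^{k-l})-\alpha t\big(\xi_1(d^k)^TH_kd^k-\xi_2z_k\big). \tag{1.2}$$

Here $0<\alpha<1/2$, $0<\beta<1$, $\xi_1>0$, $\xi_2\ge0$, and $x^{-l}=x^0$. As in [7], we call this Algorithm A. The weights $\gamma_j$ were introduced to make it faster, but no rate is proved in [7], and all the experiments there use $\gamma_1=\dots=\gamma_m$. We ask which weights should be used and how much they can gain.

We study this question for convex $f_j$ whose curvature lies between $\mu_j$ and $L_j$. Two condition numbers arise:

$$Q=\frac{\max_jL_j}{\min_j\mu_j},\qquad \kappa=\max_j\frac{L_j}{\mu_j}.$$

Always $\kappa\le Q$. For two spherical quadratics, $\kappa=1$ while $Q$ is arbitrary.

Nesterov's accelerated minimax method [8, Section 2.3] reaches accuracy $\varepsilon$ in $O(\sqrt Q\log(1/\varepsilon))$ iterations. Bolte, Chen and Pauwels [2] give each function its own quadratic term, which makes the subproblem quadratically constrained. Doikov and Nesterov [6] obtain a linear rate governed by $\kappa$ for such steps, but their accelerated variants use $\max_jL_j$.

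If the optimal value $F^*$ were known, Nesterov's method could be applied to the functions $(f_j-F^*)/L_j$. A similar scaling is used in multiobjective optimisation [3], where any Pareto point will do. Level-set methods replace knowledge of the optimal value by an outer root-finding loop (see [5]).

The closest results are those of Zhang and Lan [9] and of Zoll and Grimmer [10]. The first obtains accelerated rates for constrained problems in terms of the smoothness of the Lagrangian, using strong convexity of the objective only. The second treats much more general compositions and averages both the $L_j$ and the $\mu_j$ with an optimal multiplier. These averages are inputs to the method. Its authors note that guessing them costs multiplicative logarithmic factors, and they leave the removal of those factors open.

Our results are the following.

* **Constant weights give a square root.** With $\gamma_j=\max\{L_j,\sqrt{L_{\max}\mu_{\min}}\}$, Algorithm A needs $O(\max\{\kappa,\sqrt Q\}\log(1/\varepsilon))$ iterations (Theorem 3.1). For $r=0$ and a fixed positive Armijo constant $\alpha\xi_2/\min_{j\in I}\gamma_j$, the order $\sqrt Q$ is best possible, and equal weights need order $Q$ (Theorem 4.1).
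* **Variable weights remove $Q$ from the rate.** Algorithm B below needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations (Theorem 3.2). It has no outer loop, restart or line search, and its only parameters are the $L_j$ and $\mu_j$.
* **Algorithm B finds the multiplier averages by itself.** After a problem-dependent number of iterations that does not depend on $\varepsilon$, $\kappa$ can be replaced, up to a constant factor, by $\max_{\lambda\in\Lambda}\sum\lambda_jL_j/\sum\lambda_j\mu_j$ whenever this is finite (Theorem 3.3). Some $\mu_j$ may vanish. Thus, for smooth minimax problems with known $L_j,\mu_j$, the extra logarithmic factors are unnecessary.

Theorem 4.2 gives matching lower bounds for the last two rates.

We use Nesterov's estimate functions [8] and the monotone safeguard of Beck and Teboulle [1]. The factor $1-\gamma_{\min}/\gamma_{\max}$ in Theorem 3.1 has a counterpart in generalised fractional programming [4]. The main new ingredient is the rule for the weights. It forces a product of two accumulated sums to grow, whichever multiplier the subproblem returns.

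## 2. ALGORITHM

The following assumptions are in force from now on.

**H1** There are constants $0\le\mu_j\le L_j$, with $L_j>0$, such that for all $u,y$ and all $j\in I$,

$$\frac{\mu_j}2\|u-y\|^2\le f_j(u)-f_j(y)-g_j(y)^T(u-y)\le\frac{L_j}2\|u-y\|^2 .$$

**H2** Problem $(P)$ has a solution $x^*$.

We write $F^*=F(x^*)$ and $\Delta_k=F(x^k)-F^*$. The subscripts min and max refer to $j\in I$. If some $\mu_j=0$, then $\kappa=Q=\infty$.

Given points $x,y$ and positive weights $\gamma_j$, consider

$$QP(x,y,\gamma)\qquad\min_{z,d}\ z+\tfrac12\|d\|^2\quad\text{subject to}\quad f_j(y)+g_j(y)^Td-F(x)\le\gamma_jz,\ \ j\in I.$$

For $y=x$ this is (1.1) with $\gamma_0=1$ and the identity matrix. Eliminating $z$ leaves a strongly convex problem, so there is a unique solution $(z,d)$. The constraints are linear, so there is a multiplier $\nu\ge0$ satisfying complementary slackness and

$$\sum_j\gamma_j\nu_j=1,\qquad d=-\sum_j\nu_jg_j(y). \tag{2.1}$$

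Any such $\nu$ may be used. Put

$$\omega=z+\tfrac12\|d\|^2,\qquad a=\sum_j\nu_j,\qquad b=\sum_j\mu_j\nu_j,\qquad c=\sum_jL_j\nu_j, \tag{2.2}$$

$$\phi(u)=aF(x)+\omega+\tfrac12\|d\|^2-d^T(u-y)+\tfrac b2\|u-y\|^2. \tag{2.3}$$

**LEMMA 2.1.**

(i) *For all $u$, $\ \phi(u)\le\sum_j\nu_jf_j(u)\le aF(u)$. In particular,*
$$\omega+\tfrac12\|d\|^2\le d^T(x-y). \tag{2.4}$$

(ii) *If $\gamma_j\ge L_j$ for all $j$ and $\omega\le0$, then $F(y+d)\le F(x)+\gamma_{\min}\omega$.*

PROOF: (i) Multiply the constraints by $\nu_j$ and add. Complementary slackness and (2.1) give $\sum_j\nu_jf_j(y)=aF(x)+z+\|d\|^2$. Hence

$$\phi(u)=\sum_j\nu_j\Big(f_j(y)+g_j(y)^T(u-y)+\frac{\mu_j}2\|u-y\|^2\Big),$$

and H1 gives the first assertion. Taking $u=x$ gives (2.4).

(ii) By H1 and the $j$th constraint,

$$f_j(y+d)\le F(x)+\gamma_jz+\tfrac{L_j}2\|d\|^2\le F(x)+\gamma_j\omega\le F(x)+\gamma_{\min}\omega. \qquad\square$$

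The new algorithm takes the weights $L_j$ and raises the small ones to a floor. The floor is an average of the $L_j$ formed with the multipliers found so far.

**ALGORITHM B.**

Data: $x^0\in\mathbb R^n$ and the constants $L_j,\mu_j$.

STEP 0. Set $v^0=x^0$, $A_0=1$, $B_0=C_0=L_{\max}$ and $k=0$.

STEP 1. (Weights and extrapolation.) Set

$$\gamma_j^k=\max\Big\{L_j,\frac{C_k}{A_k}\Big\},\qquad\theta_k=\sqrt{B_k/C_k},\qquad y^k=x^k+\theta_k(v^k-x^k).$$

STEP 2. (Subproblem.) Solve $QP(x^k,y^k,\gamma^k)$ for $(z_k,d^k)$ and a multiplier $\nu^k$. Define $\omega_k,a_k,b_k,c_k$ by (2.2).

STEP 3. (Descent.) Set $x^{k+1}=y^k+d^k$ if $F(y^k+d^k)\le F(x^k)$. Otherwise set $x^{k+1}=x^k$.

STEP 4. (Update.) With $s_k=\sqrt{B_kC_k}$, set

$$(A_{k+1},B_{k+1},C_{k+1})=(A_k,B_k,C_k)+s_k(a_k,b_k,c_k),\qquad v^{k+1}=\frac{B_kv^k+s_k(b_ky^k+d^k)}{B_{k+1}}.$$

Increase $k$ by one and return to Step 1.

An iteration evaluates the gradients at one point and the functions at two. With $w^k=\sum_{i<k}s_i\nu^i\ge0$ we have

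$$A_k=1+\sum_jw_j^k,\qquad B_k=L_{\max}+\sum_j\mu_jw_j^k,\qquad C_k=L_{\max}+\sum_jL_jw_j^k. \tag{2.5}$$

A single step may hardly increase $A_k$, or hardly increase $C_k$. The next lemma shows that it always increases their product. Put $\Pi_k=A_kC_k/L_{\max}$, so that $\Pi_0=1$.

**LEMMA 2.2.** *For every $k$ we have $0<\theta_k\le1$, $\ L_{\min}A_k\le C_k\le L_{\max}A_k$, and*

$$\Pi_{k+1}\ge(1+\theta_k)\Pi_k. \tag{2.6}$$

PROOF: The first two assertions follow from (2.5) and $\mu_j\le L_j$. Since $s_k=\theta_kC_k$,

$$\frac{\Pi_{k+1}}{\Pi_k}=\Big(1+\theta_k\frac{C_k}{A_k}a_k\Big)(1+\theta_kc_k)\ge1+\theta_k\sum_j\Big(\frac{C_k}{A_k}+L_j\Big)\nu_j^k\ge1+\theta_k\sum_j\gamma^k_j\nu_j^k.$$

The last sum equals $1$ by (2.1). $\square$

## 3. GLOBAL CONVERGENCE ANALYSIS

We begin with constant weights.

**THEOREM 3.1.** *Run Algorithm A with any $r\ge0$, with $H_k$ the identity, and with $\gamma_0=1$, $\gamma_j\ge L_j$ $(j\in I)$ and $\xi_1+\xi_2<\gamma_{\min}$. Then every $t_k$ equals $1$, and $V_k=\Delta_k+\frac12\gamma_{\min}\|x^k-x^*\|^2$ satisfies*

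$$V_{k+1}\le\Big(1-\min\Big\{\frac{\gamma_{\min}}{\gamma_{\max}},\ \min_j\frac{\mu_j}{\gamma_j}\Big\}\Big)V_k .$$

*In particular, if $\mu_{\min}>0$ and $\gamma_j=\max\{L_j,\sqrt{L_{\max}\mu_{\min}}\}$, then*

$$V_k\le\Big(1-\frac1{\max\{\kappa,\sqrt Q\}}\Big)^kV_0 .$$

PROOF: Apply Lemma 2.1 with $x=y=x^k$. Inequality (2.4) gives $\|d\|^2\le-z$, so $\omega\le z/2\le0$. By Lemma 2.1 (ii),

$$F(x^k+d)-F(x^k)\le\gamma_{\min}\omega\le\tfrac12\gamma_{\min}z\le-\alpha(\xi_1\|d\|^2-\xi_2z).$$

Thus $t_k=1$ and $\Delta_{k+1}\le\Delta_k+\gamma_{\min}\omega$.

The inequality $\phi(x^*)\le aF^*$ can be written as

$$\omega+\tfrac12\|x^{k+1}-x^*\|^2\le-a\Delta_k+\tfrac12(1-b)\|x^k-x^*\|^2 .$$

Multiplying by $\gamma_{\min}$ and combining with the bound on $\Delta_{k+1}$, we obtain

$$V_{k+1}\le(1-\gamma_{\min}a)\Delta_k+(1-b)\tfrac12\gamma_{\min}\|x^k-x^*\|^2. \tag{3.1}$$

By (2.1), $a\ge1/\gamma_{\max}$ and $b\ge\min_j\mu_j/\gamma_j$. This proves the first bound. The stated weights satisfy $\gamma_{\max}/\gamma_{\min}\le\sqrt Q$ and $\gamma_j/\mu_j\le\max\{\kappa,\sqrt Q\}$, which gives the second. $\square$

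Spreading the weights slows the decrease of the first term in (3.1) and speeds up that of the second. The square root comes from balancing these two effects.

We turn to Algorithm B. Put

$$E(u)=\Delta_0+\tfrac12L_{\max}\|u-x^0\|^2,\qquad E_*=E(x^*).$$

**LEMMA 3.1.** *For all $k$ and all $u$,*

$$A_k\Delta_k+\sum_jw_j^k\big(F^*-f_j(u)\big)\le E(u). \tag{3.2}$$

*In particular, $\Delta_k\le E_*/A_k$.*

PROOF: Let $\phi_k$ be the function (2.3) at iteration $k$. Define

$$\psi_0(u)=F(x^0)+\tfrac12L_{\max}\|u-x^0\|^2,\qquad\psi_{k+1}=\psi_k+s_k\phi_k.$$

By Step 4, $\psi_k(u)=\min\psi_k+\frac12B_k\|u-v^k\|^2$. We prove by induction that

$$\min\psi_k\ge A_kF(x^k). \tag{3.3}$$

This is clear for $k=0$. Assume it for $k$, omit the index $k$, and mark the index $k+1$ by $+$. Discarding the last term of (2.3) gives

$$\psi_+(u)\ge A_+F(x)+\tfrac B2\|u-v\|^2+s\big(\omega+\tfrac12\|d\|^2-d^T(u-y)\big).$$

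Minimising over $u$ yields

$$\min\psi_+\ge A_+F(x)+s\big(\omega+\tfrac12\|d\|^2\big)-s\,d^T(v-y)-\frac{s^2}{2B}\|d\|^2 .$$

Since $y-v=(\theta^{-1}-1)(x-y)$ and $\theta\le1$, inequality (2.4) gives

$$-d^T(v-y)\ge(\theta^{-1}-1)\big(\omega+\tfrac12\|d\|^2\big).$$

Moreover $s/\theta=s^2/B=C$. The terms in $\|d\|^2$ therefore cancel, leaving

$$\min\psi_+\ge A_+F(x)+C\omega. \tag{3.4}$$

If $\omega\ge0$, the right side is at least $A_+F(x^+)$ by Step 3. If $\omega<0$, then Lemma 2.1 (ii) and $\gamma_{\min}\ge C/A$ give $F(x^+)\le F(x)+(C/A)\omega$. As $A_+\ge A$, it follows that $A_+F(x^+)\le A_+F(x)+C\omega$. In both cases (3.4) proves (3.3) for $k+1$.

By Lemma 2.1 (i), $\psi_k(u)\le\psi_0(u)+\sum_jw^k_jf_j(u)$. Combine this with (3.3) and subtract $A_kF^*$ to obtain (3.2). For $u=x^*$ the sum in (3.2) is nonnegative. $\square$

**LEMMA 3.2.** *Let $k_0\ge0$ be an integer and let $K,M>0$.*

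(i) *If $C_k\le KB_k$ for all $k\ge k_0$, then $A_k\ge(1+K^{-1/2})^{(k-k_0)/2}$ for these $k$.*

(ii) *If $C_k\le MA_k$ for all $k\ge k_0$, then $A_k\ge L_{\max}(k-k_0)^2/(36M)$ for these $k$.*

PROOF: (i) Here $\theta_k\ge K^{-1/2}$ for $k\ge k_0$. Lemma 2.2 gives $\Pi_{k_0}\ge1$ and $A_k^2\ge\Pi_k$, so the assertion follows from (2.6).

(ii) Put $\eta=(L_{\max}/M)^{1/4}$ and let $k\ge k_0$. From $C_k^2\le ML_{\max}\Pi_k$ and $B_k\ge L_{\max}$ we get $\theta_k\ge\eta\,\Pi_k^{-1/4}$. By concavity, $(1+\theta)^{1/4}\ge1+\theta/6$ on $[0,1]$. Hence (2.6) gives $\Pi_{k+1}^{1/4}\ge\Pi_k^{1/4}+\eta/6$, and so $\Pi_k^{1/4}\ge\eta(k-k_0)/6$. Finally,

$$A_k^2\ge A_kC_k/M=\eta^4\Pi_k\ge\eta^8(k-k_0)^4/6^4.\qquad\square$$

**THEOREM 3.2.** *Algorithm B generates nonincreasing values $F(x^k)$, and for all $k\ge1$,*

$$F(x^k)-F^*\le\min\Big\{\Big(1+\frac1{\sqrt\kappa}\Big)^{-k/2},\ \frac{36}{k^2}\Big\}\Big(F(x^0)-F^*+\frac{L_{\max}}2\|x^0-x^*\|^2\Big).$$

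PROOF: Monotonicity follows from Step 3, and it also gives the first bound when $\kappa=\infty$. By (2.5), $C_k\le L_{\max}A_k$, and $C_k\le\kappa B_k$ when $\kappa<\infty$. Apply Lemmas 3.1 and 3.2 with $k_0=0$. $\square$

REMARK 3.1. By (3.1), one preliminary step with all weights equal to $L_{\max}$, taken from a point $\bar x$, produces a starting point with $E_*\le\frac12L_{\max}\|\bar x-x^*\|^2$.

An ill-conditioned function that carries little multiplier weight should not determine the rate. We now show that, after a transient, it does not. The numbers $K,M,u,\delta$ below appear only in the analysis.

**THEOREM 3.3.** *Let $K,M\ge0$ satisfy*

$$\sum_j\lambda_jL_j<K\sum_j\lambda_j\mu_j+M\qquad\text{for all }\lambda\in\Lambda. \tag{3.5}$$

*Then there are $u\in\mathbb R^n$ and $\delta>0$ with*

$$f_j(u)\le F^*+\delta(K\mu_j+M-L_j),\qquad j\in I. \tag{3.6}$$

*For any such pair put*

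$$D=1+\frac{E(u)}{\delta L_{\max}},\qquad k_0=\Big\lceil\sqrt{2D}\,\log_2\frac{4D^2L_{\max}}{L_{\min}}\Big\rceil .$$

*Then for all $k>k_0$ the iterates of Algorithm B satisfy*

(i) *$\Delta_k\le\big(1+(2K)^{-1/2}\big)^{-(k-k_0)/2}E_*$, if $M=0$;*

(ii) *$\Delta_k\le\dfrac{72M}{(k-k_0)^2}\cdot\dfrac{E_*}{L_{\max}}$, if $K=0$.*

PROOF: Put $\rho_j=K\mu_j+M-L_j$ and $J=\{j:f_j(x^*)=F^*\}$. Suppose that the system $g_j(x^*)^Tp<\rho_j$ $(j\in J)$ has no solution $p$. By Motzkin's theorem of the alternative, there is a nonzero $\lambda\ge0$, supported on $J$, with $\sum\lambda_jg_j(x^*)=0$ and $\sum\lambda_j\rho_j\le0$. After normalisation $\lambda\in\Lambda$, which contradicts (3.5). So a solution $p$ exists, and $u=x^*+\delta p$ satisfies (3.6) for all small $\delta>0$.

By (3.2) and (3.6), $\ \delta\sum_jw_j^k(L_j-K\mu_j-M)\le E(u)$. With (2.5) this gives

$$C_k\le KB_k+MA_k+DL_{\max}. \tag{3.7}$$

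Suppose that $C_k<2DL_{\max}$. Since $C_i$ is nondecreasing and $B_i\ge L_{\max}$, we have $\theta_i\ge(2D)^{-1/2}$ for all $i\le k$. Lemma 2.2 and the inequality $1+\theta\ge2^\theta$ on $[0,1]$ then give

$$2^{k/\sqrt{2D}}\le\Pi_k\le\frac{C_k^2}{L_{\min}L_{\max}}<\frac{4D^2L_{\max}}{L_{\min}},$$

so $k<k_0$.

Consequently $DL_{\max}\le C_k/2$ for all $k\ge k_0$, and (3.7) becomes $C_k\le2KB_k+2MA_k$. Lemmas 3.1 and 3.2 complete the proof. $\square$

## 4. WORST-CASE EXAMPLES

We test the sharpness of these bounds on problems that can be analysed by hand. For a run of an algorithm, let $N$ be the first index with

$$\|x^N-x^*\|\le\tfrac12\|x^0-x^*\|\qquad\text{or}\qquad\Delta_N\le\tfrac14\Delta_0 .$$

For Algorithm A put $\Gamma=\gamma_{\max}/\gamma_{\min}$ and $\sigma=\alpha\xi_2/\gamma_{\min}$. The linearised functions promise a decrease $\gamma_{\min}t|z_k|$, and (1.2) demands at least the fraction $\sigma$ of it. Thus $\sigma$ is the Armijo constant.

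**THEOREM 4.1.** *Let $m=2$, $Q\ge1$ and $0<h_1\le h_2$. Fix all the parameters of Algorithm A, with $\xi_2>0$. There are quadratic functions $f_1,f_2$ in at most two variables, with $\mu_1=L_1=1$ and $\mu_2=L_2=Q$, and a starting point, such that for every choice of matrices $H_k$ with eigenvalues in $[h_1,h_2]$,*

$$N\ge\max\Big\{\frac\Gamma5,\frac{\sigma Q}{8\Gamma}\Big\}\ge\Big(\frac{\sigma Q}{40}\Big)^{1/2}\qquad\text{if }r=0,$$

$$N\ge\max\Big\{\frac\Gamma5,\Big(\frac{\sigma Q}{8\Gamma}\Big)^{1/2}\Big\}\ge\Big(\frac{\sigma Q}{40}\Big)^{1/3}\qquad\text{if }r\ge1.$$

PROOF: We give one problem for each term of the maximum. The multipliers of (1.1) satisfy

$$\gamma_1\nu_1+\gamma_2\nu_2=\gamma_0,\qquad H_kd^k=-\nu_1g_1(x^k)-\nu_2g_2(x^k).$$

Also $z_k<0$ whenever $x^k$ is not stationary [7, Lemma 2.2].

*Problem 1.* Write $\{i,j\}=\{1,2\}$ with $\gamma_i\le\gamma_j$. On the real line take

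$$f_i(x)=x+\tfrac12L_ix^2,\qquad f_j(x)=-x+\tfrac12L_jx^2,\qquad x^0=1/(2Q).$$

Then $x^*=0$, $F(x)\ge|x|$ and $F(x^0)\le\frac54x^0$. So either alternative in the definition of $N$ requires $|x^N|\le x^0/2$.

At a point $x^k\in(0,x^0]$ we have $F=f_i$, $\ F-f_j\le\frac94x^0$, $\ g_i\ge1$ and $g_j<0$. The $i$th constraint gives $d^k<0$, which forces $\nu_i>0$. That constraint is therefore active, and $|d^k|\le\gamma_i|z_k|$. Since $g_jd^k>0$, the $j$th constraint gives $\gamma_j|z_k|\le\frac94x^0$. Hence

$$0<x^k-x^{k+1}\le\frac{9x^0}{4\Gamma}.$$

By induction $x^k>x^0/2$ for $k<2\Gamma/9$. Thus $N\ge2\Gamma/9\ge\Gamma/5$.

*Problem 2.* Let $e$ be a unit vector in $\mathbb R^2$. Choose $G\ge1$ with $G^2/h_2-1/h_1>2\gamma_1/\gamma_0$, and take

$$f_1(x)=\tfrac12\|x\|^2+Ge^Tx,\qquad f_2(x)=Q\big(\tfrac12\|x\|^2-Ge^Tx\big).$$

Since $Qf_1+f_2=Q\|x\|^2$, we have $F(x)\ge\frac Q{Q+1}\|x\|^2$ and $x^*=0$. Choose a unit vector $x^0$ with $Ge^Tx^0=(Q-1)/(2Q+2)$. Then $f_1(x^0)=f_2(x^0)=Q/(Q+1)$, and either alternative in the definition of $N$ requires $\|x^N\|\le1/2$.

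All iterates satisfy $0\le F(x^k)\le F(x^0)<1$. Hence $\|x^k\|\le1$ and $f_2(x^k)\ge-Qf_1(x^k)\ge-Q$. The second constraint therefore implies $g_2(x^k)^Td^k\le2Q$. If $\nu_2$ were zero, we would have

$$g_2(x^k)^Td^k=\frac{Q\gamma_0}{\gamma_1}\Big(G^2e^TH_k^{-1}e-(x^k)^TH_k^{-1}x^k\Big)>2Q .$$

So the second constraint is always active, and $g_2(x^k)^Td^k\ge\gamma_2z_k$. It follows that

$$f_2(x^{k+1})-f_2(x^k)\ge-\gamma_2t_k|z_k|+\tfrac Q2\|x^{k+1}-x^k\|^2 .$$

We may assume $N<\infty$. Sum over $k<N$, use $f_2(x^N)\le F(x^0)=f_2(x^0)$, and apply the Cauchy–Schwarz inequality and (1.2). This gives

$$\frac Q{8N}\le\frac Q2\sum_{k<N}\|x^{k+1}-x^k\|^2\le\gamma_2\sum_{k<N}t_k|z_k|\le\frac\Gamma\sigma\sum_{k<N}\Big(\max_{0\le l\le r}F(x^{k-l})-F(x^{k+1})\Big).$$

The last sum is at most $1$ if $r=0$, and at most $N$ in general. This proves the second term of each maximum.

Taking whichever problem gives the larger term proves the first inequality in each line. The second follows by taking a weighted geometric mean of the two terms. $\square$

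Table 1 collects the results for two spherical quadratics with curvatures $1$ and $Q$. The first two upper bounds come from Theorem 3.1, whose hypotheses allow any $\sigma\in(0,1/2)$; for equal weights we take $\gamma_1=\gamma_2=Q$. The last comes from Theorem 3.2, since $\kappa=1$ and $E_*\le(1+Q)\Delta_0$.

**Table 1.** Worst-case value of $N$.

| Method | Lower bound | Upper bound |
|---|---|---|
| Algorithm A, $r=0$, best equal weights | $\sigma Q/8$ | $\lceil Q\ln4\rceil$ |
| Algorithm A, $r=0$, best constant weights | $\sqrt{\sigma Q/40}$ | $\lceil\sqrt Q\ln4\rceil$ |
| Algorithm B | — | $\lceil2\log_2(4Q+4)\rceil$ |

Finally we adapt Nesterov's worst-case function [8, Section 2.1.4] to a prescribed multiplier. Related bounds for constrained problems are given in [9]. The example is set in a Hilbert space, where the proofs of Sections 2 and 3 hold unchanged.

**THEOREM 4.2.** *Let the constants $L_j,\mu_j$ and a probability vector $\lambda$ be given. Put $\bar L=\sum\lambda_jL_j$ and $\bar\mu=\sum\lambda_j\mu_j$, and assume $\bar L>\bar\mu>0$. There is a problem on $\ell_2\times\mathbb R^m$ that satisfies H1 and H2, has $\Lambda=\{\lambda\}$, and has the following property. If a method starts at $0$ and chooses each point in the span of the gradients already computed, then after evaluating all the gradients at $k$ points its output $x$ satisfies*

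$$F(x)-F^*\ge\frac{\bar\mu}2\,q^{2k}\|x^*\|^2,\qquad q=\frac{\sqrt{\bar L/\bar\mu}-1}{\sqrt{\bar L/\bar\mu}+1}.$$

PROOF: For $p\in\ell_2$ let

$$h(p)=\tfrac18\Big(p_1^2-2p_1+\sum_{i\ge1}(p_i-p_{i+1})^2\Big).$$

Its Hessian lies between $0$ and the identity. Substitution shows that $(\bar L-\bar\mu)h(p)+\frac12\bar\mu\|p\|^2$ is minimised at $p^*=(q^i)_{i\ge1}$. For $x=(p,\zeta)$ define

$$f_j(x)=(L_j-\mu_j)h(p)+\tfrac12\mu_j\|x\|^2+\zeta_j-\lambda^T\zeta+\pi_j,$$

where the constant $\pi_j$ makes $f_j$ vanish at $x^*=(p^*,0)$. Then H1 holds.

The function $\sum\lambda_jf_j$ is $\bar\mu$-strongly convex, and its value and gradient vanish at $x^*$. Hence $F(x)\ge\frac12\bar\mu\|x-x^*\|^2$ and $F^*=0$. For a probability vector $\lambda'$, the $\zeta$-part of $\sum\lambda'_jg_j(x^*)$ is $\lambda'-\lambda$, so $\Lambda=\{\lambda\}$.

If $p$ is supported on the first $i$ coordinates, then the $p$-part of each $g_j(x)$ is supported on the first $i+1$. So the output has $p_i=0$ for $i>k$, and

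$$\|x-x^*\|^2\ge\sum_{i>k}q^{2i}=q^{2k}\|x^*\|^2.\qquad\square$$

When $\bar L/\bar\mu\ge2$, such a method needs a number of evaluations of order at least $\sqrt{\bar L/\bar\mu}\,\log(1/\varepsilon)$ as $\varepsilon\to0$. Theorem 3.3 (i) attains this order. Concentrating $\lambda$ on an index with $L_j/\mu_j=\kappa$ shows in the same way that Theorem 3.2 has the optimal order for $2\le\kappa<\infty$.

One case is not settled. For Algorithm A with constant weights and a nonmonotone line search ($r\ge1$), our bounds for two spherical quadratics leave a gap between the orders $Q^{1/3}$ and $Q^{1/2}$.

## REFERENCES

[1] A. Beck and M. Teboulle, 'Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems', *IEEE Trans. Image Process.* **18** (2009), 2419–2434.

[2] J. Bolte, Z. Chen and E. Pauwels, 'The multiproximal linearization method for convex composite problems', *Math. Program.* **182** (2020), 1–36.

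[3] J. Chen, L. Tang and X. Yang, 'Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration', preprint (2024).

[4] J.-P. Crouzeix, J.A. Ferland and S. Schaible, 'An algorithm for generalized fractional programs', *J. Optim. Theory Appl.* **47** (1985), 35–49.

[5] Q. Deng, G. Lan and Z. Lin, 'Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization', arXiv:2412.06319.

[6] N. Doikov and Yu. Nesterov, 'High-order optimization methods for fully composite problems', *SIAM J. Optim.* **32** (2022), 2402–2427.

[7] J.-B. Jian, R. Quan and X.-L. Zhang, 'Generalised monotone line search algorithm for degenerate nonlinear minimax problems', *Bull. Austral. Math. Soc.* **73** (2006), 117–127.

[8] Yu. Nesterov, *Lectures on convex optimization*, 2nd edition (Springer, Cham, 2018).

[9] Z. Zhang and G. Lan, 'Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization', arXiv:2210.05807.

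[10] A. Zoll and B. Grimmer, 'A universally optimal primal-dual method for minimizing heterogeneous compositions', arXiv:2503.07566.
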